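\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Bounded Ratio Reinforcement Learning from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded Ratio Reinforcement Learning (BRRL), due to Ao et al., explains clipped policy updates through a regularized problem with an explicit solution. Its main theorem identifies the optimal likelihood ratio as a $\tanh$ function of the action value centered at a soft median, and shows that this soft median minimizes a smoothed absolute loss. The original proof solves these two optimization problems separately, differentiates each objective twice, and distinguishes discrete from continuous actions. In this paper, we solve both problems by applying the concavity of the logarithm once, at two points. The proof takes no derivatives, covers arbitrary measurable state and action spaces, and gives uniqueness and the optimal value along the way. The monotonic performance guarantee and the solution for asymmetric ratio bounds each follow in a few more lines.
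\end{abstract}

\section{Introduction}

On-policy reinforcement learning commonly improves a policy in small steps. Trust Region Policy Optimization (TRPO,~\cite{trpo}) measures a step by KL divergence, while Proximal Policy Optimization (PPO,~\cite{ppo}) clips the likelihood ratio in its objective. Ao et al.~\cite{brrl} recently proposed Bounded Ratio Reinforcement Learning (BRRL), which confines the ratio to an interval and regularizes it by a Fermi--Dirac entropy. Their main result~\cite[Theorem 4.1]{brrl} supplies both learning targets of their algorithm: the optimal ratio, and a loss whose minimizer is the baseline in that ratio.

Although the two targets appear in one theorem, its proof treats them separately. The ratio comes from stationarity of a Lagrangian, through the calculus of variations when actions are continuous. The loss is then differentiated under an expectation, and its stationarity condition is found to match the normalization of the ratio.

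Closely related problems have been solved in other fields, also by first-order conditions. Amos et al.~\cite{lml} obtain the same logistic formula for an entropic top-$k$ projection. Asness et al.~\cite{asness} and Mandi et al.~\cite{mandi} obtain it for smoothed conditional value-at-risk on finitely many scenarios, and the former also give a softplus minimization formula for the optimal value. Z\u{a}linescu~\cite{zalinescu} puts the corresponding multiplier computations of statistical mechanics on a rigorous footing. Within reinforcement learning, Belousov and Peters~\cite{belousov} use convex conjugates to pair each $f$-divergence policy update with a critic loss.

We give a direct proof built on the two-term log-sum inequality. Its contributions are as follows:
\begin{itemize}[noitemsep,leftmargin=*]
\item We prove the whole of \cite[Theorem 4.1]{brrl} from one inequality and its equality case, with uniqueness and the optimal value included.
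\item We derive the performance guarantee \cite[Theorem 4.2]{brrl} on general spaces by a telescoping sum.
\item We recover the asymmetric solution \cite[Corollary 4.7]{brrl} by changing two inputs of the same inequality.
\end{itemize}
The theorems are due to Ao et al., and our tools are classical. The log-sum inequality is a form of Gibbs' inequality, the standard way to verify maximum-entropy distributions~\cite[Chapters 2 and 12]{cover}. In our setting it is also the Fenchel--Young inequality for binary entropy~\cite{blondel}. Certifying a maximizer and a minimizer together is weak duality, which geometric programming derives in the same manner from the arithmetic--geometric mean inequality~\cite{duffin}. What we contribute is the short proof that these tools give for BRRL.

\section{Notation}
\label{sec:notation}

\textbf{Markov Decision Process (MDP):} States and actions range over measurable spaces $\mathcal S$ and $\mathcal A$. Transitions and policies are Markov kernels, the reward at time $t$ is $r_t=r(s_t,a_t,s_{t+1})$, and $\gamma\in(0,1)$. For a fixed initial distribution, a policy $\pi$ has return $\eta(\pi):=\E_\pi[\sum_t\gamma^tr_t]$ and visitation measure $d_\pi:=\sum_t\gamma^tP_\pi(s_t\in\cdot)$. As in~\cite{brrl}, $\E_{s\sim d_\pi}$ is the integral against this unnormalized measure.

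\medskip\noindent
\textbf{Value function and advantage:} We fix an old policy $\pi_0$, write $V$, $Q$ and $A:=Q-V$ for its value, action-value and advantage functions, and abbreviate $\E_{a\sim\pi_0(\cdot|s)}$ to $\E_s$. For the problem to be well defined, we take $\sum_t\gamma^t|r_t|$ to have finite expectation in the definitions of $\eta(\pi_0)$, $V$ and $Q$, and $\E_{s\sim d_{\pi_0}}\E_s|A|$ to be finite. Bounded rewards suffice. In particular, $\E_s|Q|<\infty$ and $\E_s[A]=0$.

\medskip\noindent
\textbf{Regularized objective:} Let $0<\epsilon\le1$ and $\lambda>0$. A policy $\pi=\rho\,\pi_0$ is \emph{feasible} if its ratio $\rho(s,a)$ is measurable, takes values in $[1-\epsilon,1+\epsilon]$, and has $\E_s[\rho]=1$ for all $s$. The BRRL problem is to maximize
\begin{equation}
J(\pi):=\eta(\pi_0)+\E_{s\sim d_{\pi_0}}[F_s(\rho)],\qquad
F_s(\rho):=\E_s[\rho A-\lambda H(\rho)],
\label{eq:problem}
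\end{equation}
over feasible policies. The regularizer $H$, with $0\log0=0$, and the smoothed absolute loss $g$ are
\[
H(\rho):=(\rho-1+\epsilon)\log(\rho-1+\epsilon)+(1+\epsilon-\rho)\log(1+\epsilon-\rho),
\qquad g(x):=\log(e^{x/2}+e^{-x/2}).
\]

\section{Overview of Contributions}

\textbf{One inequality:} To each candidate baseline $m\in\R$ at a state $s$, associate a ratio and a loss,
\begin{equation}
\rho_m:=1+\epsilon\tanh\Big(\frac{Q-m}{2\lambda}\Big),\qquad
G_s(m):=2\epsilon\lambda\Big(\E_s\Big[g\Big(\frac{Q-m}{\lambda}\Big)\Big]-\log(2\epsilon)\Big).
\label{eq:candidates}
\end{equation}
Any ratio in $[1-\epsilon,1+\epsilon]$ is a weighted average of the two endpoints. Concavity of the logarithm, applied with these two weights, shows that $F_s(\rho)\le G_s(m)$ for every feasible $\rho$ and every $m$. Equality holds exactly when $\rho=\rho_m$ almost surely.

\medskip\noindent
\textbf{Both optimizers at once:} Choose $\mu$ so that $\rho_\mu$ has mean one. Then
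\[
F_s(\rho)\ \le\ G_s(\mu)\ =\ F_s(\rho_\mu)\ \le\ G_s(m).
\]
The first three terms say that $\rho_\mu$ is the best ratio, and the last three say that $\mu$ minimizes the loss. These are the two assertions of the theorem.

\section{Method}

We now state the results precisely and compare the argument with earlier ones.

\subsection{Optimal Solution and Performance Guarantee}

\begin{theorem}[Optimal solution; {\cite[Theorem 4.1]{brrl}}]
\label{thm:main}
For every state $s$, exactly one number $\mu(s)$ satisfies
\[
\E_s\Big[\tanh\Big(\frac{\tilde A}{2\lambda}\Big)\Big]=0,
\qquad\text{where }\tilde A(s,a):=Q(s,a)-\mu(s).
\]
This number is also the unique minimizer of $m\mapsto\E_s[g((Q-m)/\lambda)]$. The policy
\[
\pi^*:=\Big(1+\epsilon\tanh\Big(\frac{\tilde A}{2\lambda}\Big)\Big)\pi_0
\]
is feasible and maximizes~\eqref{eq:problem}, with value $J(\pi^*)=\eta(\pi_0)+\E_{s\sim d_{\pi_0}}[G_s(\mu(s))]$. A feasible policy is optimal if and only if it agrees with $\pi^*$ at $d_{\pi_0}$-almost every state.
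\end{theorem}

Appendix~\ref{app:main} contains the complete proof. The value formula explains why the loss $g$ appears: up to the constants in~\eqref{eq:candidates}, the smallest achievable baseline loss equals the largest achievable regularized gain.

The same policy also improves the true return.

\begin{theorem}[Monotonic performance guarantee; {\cite[Theorem 4.2]{brrl}}]
\label{thm:improve}
Suppose that rewards are bounded or, more generally, that $\E_{\pi^*}[\sum_t\gamma^t(|r_t|+|V(s_t)|)]<\infty$. Then
\[
\eta(\pi^*)-\eta(\pi_0)=\epsilon\,\E_{s\sim d_{\pi^*}}\E_s\Big[\tanh\Big(\frac{\tilde A}{2\lambda}\Big)\tilde A\Big]\ \ge\ 0.
\]
\end{theorem}

In Appendix~\ref{app:improve}, we substitute $\pi^*$ into the performance difference identity of Kakade and Langford~\cite{kakade}, including the telescoping proof of that identity from~\cite{trpo}. This replaces the transition-matrix calculation in~\cite{brrl}.

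\begin{remark}[Scope of the hypotheses]
The integrability conditions and the range of $\epsilon$ are implicit in~\cite{brrl}. We use $\epsilon\le1$ only to ensure that $\pi^*$ is nonnegative. For $\epsilon>1$ this can fail, for example with two equally likely actions of different values and small $\lambda$. Uniqueness cannot extend to $d_{\pi_0}$-null sets of states, since these do not affect $J$. Finally, the ratio of $\pi^*$ lies strictly between $1-\epsilon$ and $1+\epsilon$, so Theorem~\ref{thm:main} holds whether or not the endpoints are allowed.
\end{remark}

\subsection{Revisiting the Lagrangian Proofs}

The proof in \cite[Appendix A.2]{brrl} is the only earlier proof of the full statement that we know. It derives a stationarity equation, separately for continuous and discrete actions, solves it for $\rho$, and checks a second derivative. It then finds the normalizing baseline by continuity. Lastly, it differentiates the expected loss twice to identify the minimizer. We keep the continuity step, and one inequality replaces the others.

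The stationarity computations in~\cite{lml,mandi} are short, but they concern finitely many equally weighted points and address the ratio formula and its normalization. Proposition~1 of~\cite{asness} allows unequal weights and includes the minimization formula. It too is finite-dimensional, and it identifies the maximizer through a normal-cone condition and strict concavity.

One could extend these computations to general spaces with tangent-line bounds for $H$ and $g$. That route still differentiates both functions, verifies their convexity, and inverts the derivative of $H$. General conjugate duality, as in~\cite{belousov}, links the two problems but leaves the conjugate of $H$ to be computed. In our proof, the right side of the log-sum inequality is $g$ as defined, and its equality case is the $\tanh$ formula. We need no convexity property of $H$ or $g$ and no duality theorem.

\subsection{Asymmetric Ratio Constraints}

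Let $0\le c_l<1<c_h$, and put $w:=c_h-c_l$ and $k:=(c_h-1)/(1-c_l)$. The asymmetric problem of~\cite{brrl} allows ratios in $[c_l,c_h]$ and replaces $H$ and $g$ by
\begin{align*}
\bar H(\rho)&:=(\rho-c_l)\log(\rho-c_l)+(c_h-\rho)\log(c_h-\rho)+\rho\log k,\\
\bar g(x)&:=\log\big(e^{(c_h-1)x/w}+k\,e^{(c_l-1)x/w}\big).
\end{align*}

\begin{corollary}[Asymmetric optimal policy; {\cite[Corollary 4.7]{brrl}}]
\label{cor:asym}
The optimal ratio of the asymmetric problem, unique up to null sets, is
\[
\rho^*=c_l+\frac{w}{1+k\,e^{-(Q-\bar\mu(s))/\lambda}}.
\]
Here $\bar\mu(s)$ is the unique number for which $\E_s[\rho^*]=1$, and it is the unique minimizer of $m\mapsto\E_s[\bar g((Q-m)/\lambda)]$.
\end{corollary}

Appendix~\ref{app:asym} gives the substitution that proves this.

\section{Conclusion}

The optimal ratio of BRRL and the loss for its soft median come from a single two-term inequality. Its equality case determines both optimizers, on arbitrary measurable spaces and for symmetric or asymmetric bounds. Our results concern the exact update. The approximation of that update by a parameterized policy is a separate question, studied in~\cite{brrl}.

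\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
For $u,v>0$ and weights $p,q\ge0$ with $p+q=1$,
\begin{equation}
p\log\frac up+q\log\frac vq\le\log(u+v),
\qquad\text{with equality iff } p=\frac{u}{u+v}.
\label{eq:logsum}
\end{equation}
If $p,q>0$, this is strict concavity of the logarithm at the points $u/p$ and $v/q$. If a weight vanishes, the left side is $\log u$ or $\log v$, and the inequality is strict.

Fix a state $s$, a feasible ratio $\rho$, and $m\in\R$. Since $A$ and $\rho-1$ have mean zero, and $Q-m$ differs from $A$ by a constant,
\begin{equation}
\E_s[\rho A]=\E_s[(\rho-1)(Q-m)].
\label{eq:center}
\end{equation}
At each action, apply~\eqref{eq:logsum} with
\[
p=\frac{\rho-1+\epsilon}{2\epsilon},\qquad
q=\frac{1+\epsilon-\rho}{2\epsilon},\qquad
u=\frac1v=e^{(Q-m)/(2\lambda)}.
\]
Here $\epsilon(p-q)=\rho-1$ and $H(\rho)=2\epsilon\,(p\log p+q\log q+\log(2\epsilon))$, so multiplying by $2\epsilon\lambda$ gives
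\[
(\rho-1)(Q-m)-\lambda H(\rho)\le2\epsilon\lambda\Big(g\Big(\frac{Q-m}{\lambda}\Big)-\log(2\epsilon)\Big).
\]
Equality holds iff $\rho=1+\epsilon\frac{u-v}{u+v}$, which is the ratio $\rho_m$ of~\eqref{eq:candidates}. Averaging over actions and using~\eqref{eq:center},
\begin{equation}
F_s(\rho)\le G_s(m),\qquad\text{with equality iff $\rho=\rho_m$ holds $\pi_0(\cdot|s)$-a.s.}
\label{eq:bound}
\end{equation}

The map $m\mapsto\E_s[\rho_m]$ is strictly decreasing. By bounded convergence, it is continuous and tends to $1\pm\epsilon$ as $m\to\mp\infty$. It therefore equals $1$ at exactly one point $\mu=\mu(s)$. The ratio $\rho_\mu$ is then feasible at $s$, and~\eqref{eq:bound} gives
\[
F_s(\rho)\le G_s(\mu)=F_s(\rho_\mu)\le G_s(m).
\]
The first inequality is strict unless $\rho=\rho_\mu$ a.s. The last is strict unless $\rho_\mu=\rho_m$ a.s., that is, unless $m=\mu$. Thus $\rho_\mu$ is the a.s.\ unique maximizer of $F_s$, and $\mu$ is the unique minimizer of $G_s$.

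Finally, $\mu$ is measurable because $\{s:\mu(s)<m\}=\{s:\E_s[\rho_m]<1\}$, so $\pi^*$ is a feasible policy. Integrating against $d_{\pi_0}$ yields $J(\pi)\le\eta(\pi_0)+\E_{s\sim d_{\pi_0}}[G_s(\mu(s))]=J(\pi^*)$. These values are finite, so equality holds iff $\pi(\cdot|s)=\pi^*(\cdot|s)$ for $d_{\pi_0}$-almost every $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:improve}}
\label{app:improve}

\begin{proof}
Along a trajectory of $\pi^*$,
\[
\sum_{t\ge0}\gamma^tr_t-V(s_0)=\sum_{t\ge0}\gamma^t\big(r_t+\gamma V(s_{t+1})-V(s_t)\big),
\]
and by hypothesis both series converge absolutely in $L^1$. Given $(s_t,a_t)$, the term in parentheses has mean $A(s_t,a_t)$. Taking expectations, and then using~\eqref{eq:center} with $m=\mu(s)$,
\[
\eta(\pi^*)-\eta(\pi_0)=\E_{s\sim d_{\pi^*}}\E_s[\rho_\mu A]
=\E_{s\sim d_{\pi^*}}\E_s[(\rho_\mu-1)\tilde A].
\]
The last integrand is $\epsilon\tanh(\tilde A/(2\lambda))\,\tilde A\ge0$.
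\end{proof}

\subsection{Proof of Corollary~\ref{cor:asym}}
\label{app:asym}

\begin{proof}
Put $x=(Q-m)/\lambda$ and apply~\eqref{eq:logsum} with
\[
p=\frac{\rho-c_l}{w},\qquad q=\frac{c_h-\rho}{w},\qquad
u=e^{(c_h-1)x/w},\qquad v=k\,e^{(c_l-1)x/w}.
\]
Since $pc_h+qc_l=\rho$, multiplying by $w\lambda$ gives
\[
(\rho-1)(Q-m)-\lambda\bar H(\rho)\le\lambda\big(w\,\bar g(x)-w\log w-c_h\log k\big),
\]
with equality iff $\rho=\bar\rho_m:=c_l+w/(1+ke^{-x})$. By~\eqref{eq:center}, averaging gives the analogue of~\eqref{eq:bound}. As $m$ increases, $\bar\rho_m$ decreases strictly and continuously from $c_h>1$ to $c_l<1$. The last two paragraphs of Appendix~\ref{app:main} therefore apply with $\bar\rho_m$ in place of $\rho_m$.
\end{proof}

\end{document}
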